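\documentclass[conference]{IEEEtran}
\usepackage{cite,amssymb,amsthm}
\usepackage[cmex10]{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}
\newcommand{\fit}[1]{\|#1\|_{\mathrm{fit}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Sketching for the Support of Sparse and Low-Rank Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
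\maketitle

\begin{abstract}
Bahmani and Romberg showed that an $N\times N$ covariance matrix of rank $R$ with $K$ nonzero rows can be estimated stably from $O(KR\log N)$ rank-one sketches. We ask whether the factor $R$ is needed when the goal is only to find the nonzero rows. Suppose that $L$ fixed sketching vectors with entries in $[-1,1]$ allow one, for every such matrix and every noise vector, to report all variables whose variance exceeds $\kappa$ times the root-mean-square noise level, and none whose variance is zero. We prove that $L\gtrsim\min\{N,\,KR,\,K^{3/2}/(\kappa\sqrt{\log K})\}$. Thus the factor $R$ is needed for small $R$ and $\kappa$ and large $N$, although $O(K\log(\e N/K))$ general linear measurements would suffice. For large ranks it can be beaten. Using a structure from fast matrix multiplication, we construct $O(K^{11/6}\log N)$ sketches that work at every rank with $\kappa=O(\log N)$, with decoding by exhaustive search. Without noise, $4K-1$ explicit sketches suffice.
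\end{abstract}

%------------------------------------------------------------------------------
\section{Introduction}

We study how many sketches $a_\ell^\T\Sigma a_\ell$ are needed to find the nonzero rows of a covariance matrix $\Sigma\in\R^{N\times N}$ that has at most $K$ such rows and rank at most $R$. Chen, Chi, and Goldsmith \cite{chen15} considered the estimation of structured covariance matrices from random sketches of this form. Bahmani and Romberg \cite{bahmani15} confined the $a_\ell$ to a subspace of dimension $O(K\log(\e N/K))$. They estimated all of $\Sigma$ from $O(KR\log(\e N/K))$ noisy sketches, by a low-rank stage followed by a sparse stage; see also \cite{nested,foucart19}. Since $\Sigma$ has about $KR$ degrees of freedom, at most a logarithm can be saved in that problem. Stronger lower bounds are known for particular convex programs with random measurements \cite{li13,oymak15}. For the support alone, Ramesh, Murthy, and Tyagi \cite{ramesh19} determined the sample complexity when the variables are independent and the projections are random. We know of no earlier lower bound for the support that grows with the rank and holds for designed sketching vectors.

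Counting suggests that the support should be much cheaper than the matrix. It is described by $O(K\log(\e N/K))$ bits, and it can be read from the diagonal of $\Sigma$, which is a $K$-sparse vector. By standard compressive sensing \cite{crt06}, $O(K\log(\e N/K))$ measurements of the form $\sum_i\pm\Sigma_{ii}$ find it stably at every rank. One might therefore hope to skip the low-rank stage of \cite{bahmani15}, and its factor $R$, when only the significant variables are wanted.

We show that for bounded rank-one sketches, with the uniform noise guarantee of \cite{bahmani15}, the answer depends on the rank. Ignore logarithms and suppose that $N\geq KR$. If $R\leq K^{1/2}$, then the support needs $KR$ sketches, as many as the whole matrix, for every design and every decoder (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). If $R\gg K^{5/6}$, then the support and all the variances can be found from fewer sketches than $\Sigma$ has degrees of freedom (Theorem~\ref{thm:upper}). If either the noise or the uniformity is dropped, the dependence on $R$ disappears (Propositions~\ref{prop:exact} and~\ref{prop:each}).

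Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, logarithms are natural, and $[N]=\{1,\dots,N\}$.

\subsection{Data model}

Let $1\leq R\leq K\leq N$ and $K\geq2$. We write $\cC_{K,R}$ for the set of real positive semidefinite $N\times N$ matrices with rank at most $R$ and at most $K$ nonzero rows. The support of $\Sigma$ is $\{j:\Sigma_{jj}>0\}$.

A \emph{design} is a matrix $A\in\R^{L\times N}$ with rows $a_\ell^\T$ and columns $c_1,\dots,c_N$. Its rank $M\leq L$ is the dimension of the span of the sketching vectors. As in \cite{bahmani15}, we observe
\[
 y=\cA(\Sigma)+z,\qquad \cA(\Sigma)=\big[a_\ell^\T\Sigma a_\ell\big]_{\ell=1}^L,
\]
where $z$ is arbitrary subject to a known bound $\|z\|_2\leq\varepsilon$. We write $\av{f}=\|f\|_2/\sqrt L$, and we denote the entrywise product by $\circ$. Thus
\begin{equation}
 \cA(pq^\T)=(Ap)\circ(Aq).
 \label{eq:product}
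\end{equation}

\subsection{Noise sensitivity}

Noise can be made irrelevant by scaling up $A$, so the scale has to be fixed. We call a design \emph{normalized} if its entries lie in $[-1,1]$. We say that it \emph{finds the support on $\cC_{K,R}$ with sensitivity $\kappa$} if some map $(y,\varepsilon)\mapsto\widehat\cS$ satisfies
\begin{equation}
 \Big\{j:\Sigma_{jj}>\frac{\kappa\varepsilon}{\sqrt L}\Big\}
 \subseteq\widehat\cS\subseteq\{j:\Sigma_{jj}>0\}
 \label{eq:goal}
\end{equation}
for all $\Sigma\in\cC_{K,R}$, $\varepsilon\geq0$, and $\|z\|_2\leq\varepsilon$. If every variance can be estimated to within $\kappa\varepsilon/(2\sqrt L)$, then thresholding at that level gives \eqref{eq:goal}.

Theorem~1 of \cite{bahmani15} gives $\|\widehat\Sigma-\Sigma\|_F\leq C\varepsilon/\sqrt L$ on $\cC_{K,R}$, for a design with $L=O(KR\log(\e N/K))$ whose entries are Gaussian with bounded variance. With high probability these entries are $O(\sqrt{\log N})$. After normalization, that design therefore finds the support with $\kappa=O(\log N)$. This is our benchmark.

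\subsection{Choosing the sketching vectors}
\label{sec:design}

The lower bound covers arbitrary normalized designs. For the upper bound we use the following one.

Fix an integer $d$, give $\Omega=[12]^{2d}$ the uniform probability measure, and put $n=11^d$. For $T\subseteq[2d]$, let $H_T\subseteq L_2(\Omega)$ be the span of the products $\prod_{t\in T}h_t(\omega_t)$ in which every $h_t:[12]\to\R$ has mean zero. Its dimension is $11^{|T|}$. Let $\cT$ be the family of $d$-element subsets of $[2d]$ that contain $1$, and put $b=|\cT|=\frac12\binom{2d}{d}$.

Independently for each $i\in[N]$, draw $T_i$ uniformly from $\cT$. Then draw $f_i$ and $g_i$ independently and uniformly from the unit spheres of $H_{T_i}$ and $H_{T_i^c}$. A \emph{block} has one sketching vector for each $\omega\in\Omega$, with entries
\begin{equation}
 a_\omega[i]=f_i(\omega)+g_i(\omega).
 \label{eq:block}
\end{equation}
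The design is a stack of independent blocks, rescaled so that it is normalized.

The sets $T_i$ hash the variables into $b$ buckets. We will see that one projection of the sketches removes all correlations between different buckets. The saving comes from the fact that the buckets share their sketches. The spaces $H_T,H_{T^c}$ are the Fourier transform of the ``simultaneous double product'' construction of Cohn, Kleinberg, Szegedy, and Umans \cite[Prop.~4.5]{cksu05}, which is related to Strassen's work on matrix multiplication \cite{strassen87}.

\subsection{Estimating the support}
\label{sec:decoder}

For this design, we take any $\widehat\Sigma\in\cC_{K,K}$ with $\|\cA(\widehat\Sigma)-y\|_2\leq\varepsilon$ and threshold its diagonal. This calls for a search over supports, and we make no claim of efficiency. The off-diagonal entries of $\widehat\Sigma$ may be far from those of $\Sigma$, but the diagonal will be accurate.

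%------------------------------------------------------------------------------
\section{Analysis}

\subsection{The lower bound}

The main theorem produces two covariance matrices with almost the same sketches. One variable is prominent in the first and absent from the second.

\begin{thm}
\label{thm:lower}
Let $A$ be a normalized design of rank $M$ with
\[
 K\leq M\leq N/3,\qquad L\leq KR/100.
\]
Then there are $\Sigma,\Sigma'\in\cC_{K,R}$ and an index $j$ such that $\Sigma_{jj}=1$, $\Sigma'_{jj}=0$, and
\begin{align}
 \av{\cA(\Sigma)-\cA(\Sigma')}^2&\leq\frac{CLM\log K}{K^3},
 \label{eq:close}\\
 \tr\Sigma+\tr\Sigma'&\leq\frac{CL\log K}{K}.
 \label{eq:trace}
\end{align}
\end{thm}

By \eqref{eq:trace}, the hidden variable carries at least a fraction $c/(R\log K)$ of the total variance of $\Sigma$.

\begin{cor}
\label{cor:lower}
If a normalized design finds the support on $\cC_{K,R}$ with sensitivity $\kappa$, then
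\begin{equation}
 L\geq c\min\Big\{N,\ KR,\ \frac{K^{3/2}}{\kappa\sqrt{\log K}}\Big\}.
 \label{eq:all}
\end{equation}
If its rank satisfies $M\leq N/3$, then also
\begin{equation}
 L\geq c\min\Big\{KR,\ \frac{K^3}{\kappa^2M\log K}\Big\}.
 \label{eq:nested}
\end{equation}
\end{cor}

\begin{proof}
If $M<K$, then $Au=0$ for some nonzero $K$-sparse $u$, and $uu^\T$ cannot be distinguished from $0$. Hence $M\geq K$. If $M>N/3$ or $L>KR/100$, there is nothing to prove. Otherwise take the pair from Theorem~\ref{thm:lower}, and put $y=\cA(\Sigma')$ and $\varepsilon=\|\cA(\Sigma-\Sigma')\|_2$. Applying \eqref{eq:goal} to $\Sigma'$ shows that $j\notin\widehat\cS$. Applying it to $\Sigma$ then gives $1\leq\kappa\varepsilon/\sqrt L$. By \eqref{eq:close}, $K^3\leq C\kappa^2LM\log K$. This gives \eqref{eq:nested}, and also \eqref{eq:all} because $M\leq L$.
\end{proof}

At the benchmark $\kappa=O(\log N)$, the bound \eqref{eq:all} is of order $KR$ whenever $N\geq KR$ and $R\leq\sqrt K/\log^{3/2}N$. For designs that, like the one in \cite{bahmani15}, have $M=O(K\log N)$, and for $N\geq3M$, the bound \eqref{eq:nested} is at least of order $\min\{KR,K^2/\log^4N\}$. Within that architecture, only logarithmic factors can be saved at any rank.

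We turn to the proof of Theorem~\ref{thm:lower}. By \eqref{eq:product}, the task is to imitate the contribution of the entry $(j,j)$ by a few products of sparse combinations of columns. Put
\[
 k=\Big\lfloor\frac K{10}\Big\rfloor,\qquad
 r=\Big\lceil\frac{4L}k\Big\rceil,\qquad
 \Delta=\frac{2L\log K}k.
\]
Since $K\leq L\leq KR/100$, we have $K\geq R\geq100$. It follows that $k\geq0.09K$, $L\geq10k$, and
\begin{equation}
 2r+1\leq9L/k\leq R,\qquad r\leq6k.
 \label{eq:params}
\end{equation}
For $\cJ\subseteq[N]$, we identify $\C^\cJ$ with the vectors in $\C^N$ supported on $\cJ$. The main step is the next lemma, whose proof is deferred to the end of this subsection.

\begin{lem}
\label{lem:greedy}
Let $\cJ\subseteq[N]$ have $8k$ elements. There exist
\begin{itemize}
\item a set $\cS\subseteq[N]$ with $|\cS|<k$,
\item vectors $p_1,\dots,p_r\in\C^\cS$ with disjoint supports, each with at most $2k^2/L$ nonzero entries, all of modulus one,
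\item an orthogonal projector $\Pi$ on $\C^\cJ$ of rank at least $6k$,
\end{itemize}
with the following property. The formula
\[
 \fit f^2=\min_{q_t\in\C^\cJ}\Big\{\sum_{t=1}^r\|q_t\|_2^2
 +\Big\|f-\sum_{t=1}^rAp_t\circ Aq_t\Big\|_{\mathrm{av}}^2\Big\}
\]
defines a Hilbert norm on $\C^L$, and for every $i\notin\cS$,
\begin{equation}
 \sum_{j\in\cJ}\fit{c_i\circ A\Pi e_j}^2\leq5\Delta.
 \label{eq:greedy}
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: redundant columns.}
Fix $\cI\subseteq[N]$ with $3M$ elements, and let $Q$ be the orthogonal projector of $\R^\cI$ onto $\R^\cI\cap\ker A$. We have $\sum_{j\in\cI}(1-Q_{jj})\leq M$, so at least $M\geq8k$ indices satisfy $Q_{jj}\geq1/2$. Let $\cJ$ consist of $8k$ of them. For $j\in\cJ$, the vector $\beta=e_j-Qe_j/Q_{jj}\in\R^\cI$ obeys
\begin{equation}
 A\beta=c_j,\qquad\beta_j=0,\qquad\|\beta\|_2^2=Q_{jj}^{-1}-1\leq1.
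 \label{eq:beta}
\end{equation}

\emph{Step 2: the hidden variable.}
Apply Lemma~\ref{lem:greedy} to $\cJ$. Since $\sum_{j\in\cJ}(1-\Pi_{jj})\leq2k$, at least $3k$ indices $j\in\cJ\setminus\cS$ have $\Pi_{jj}\geq1/2$. Sum \eqref{eq:greedy} over $i\in\cI\setminus\cS$ and average over these $j$. For one of them, with $u=\Pi e_j$,
\begin{equation}
 \sum_{i\in\cI\setminus\cS}\fit{c_i\circ Au}^2\leq\frac{5M\Delta}k.
 \label{eq:row}
\end{equation}
Fix this $j$ and its vector $\beta$.

\emph{Step 3: making $\beta$ sparse.}
We use Maurey's sampling argument \cite{pisier81}. Give pairs $(f,x)\in\C^L\times\C^N$ the Hilbert norm
\[
 \|(f,x)\|^2=\fit f^2+(\Delta/k)\|x\|_2^2,
\]
and let $\xi_i=(c_i\circ Au,e_i)$. By \eqref{eq:beta}, \eqref{eq:row}, and the Cauchy--Schwarz inequality,
\[
 \Lambda:=\sum_{i\in\cI\setminus\cS}|\beta_i|\,\|\xi_i\|\leq\sqrt{8M\Delta/k}.
\]
If $\Lambda=0$, take $v=\beta$. Otherwise draw $k$ independent indices from $\cI\setminus\cS$ with probabilities $\pi_i=|\beta_i|\|\xi_i\|/\Lambda$. Let $v$ be the restriction of $\beta$ to $\cS$, plus $\beta_ie_i/(k\pi_i)$ for each draw $i$. Then $\E v=\beta$, and independence gives
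\[
 \E\Big\|\sum_i(\beta_i-v_i)\xi_i\Big\|^2\leq\frac{\Lambda^2}k
 \leq\eta^2:=\frac{8M\Delta}{k^2}.
\]
Note that $\eta^2=16LM\log K/k^3$. Since $A\beta=Ae_j$, some outcome satisfies
\begin{equation}
 \fit{A(e_j-v)\circ Au}\leq\eta,\qquad\|\beta-v\|_2^2\leq8M/k.
 \label{eq:v}
\end{equation}
The vector $v$ is real, $v_j=0$, and $v$ has at most $k$ nonzero entries outside $\cS$.

\emph{Step 4: the two matrices.}
Let $q_1,\dots,q_r$ attain the minimum that defines the first norm in \eqref{eq:v}, and put
\[
 Y=(e_j-v)u^\T-\sum_{t=1}^rp_tq_t^\T,\qquad
 Z=\frac{\re(Y+Y^\T)}{2\Pi_{jj}}.
\]
Here the transposes involve no conjugation. By \eqref{eq:product}, we have $\av{\cA(Y)}\leq\eta$ and $\sum_t\|q_t\|_2^2\leq\eta^2$. Because $v_j=0$ and $j\notin\cS$, we also have $Y_{jj}=u_j=\Pi_{jj}$. Therefore
\[
 Z_{jj}=1,\qquad\av{\cA(Z)}\leq2\eta.
\]
The real symmetric matrix $Z$ has at most $8k+k+k\leq K$ nonzero rows. Its quadratic form vanishes on the kernel of $\re Y$, which has codimension at most $2r+1\leq R$. Hence $Z$ has at most $R$ positive and at most $R$ negative eigenvalues.

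Let $h=Ze_j$. The Schur complement $Z'=Z-hh^\T$ has zero $j$th row. By Sylvester's law of inertia, it has at most $R-1$ positive and at most $R$ negative eigenvalues. Split it into its positive and negative parts, $Z'=Z'_+-Z'_-$, and set
\[
 \Sigma=hh^\T+Z'_+,\qquad\Sigma'=Z'_-.
\]
Both matrices lie in $\cC_{K,R}$. They satisfy $\Sigma_{jj}=1$, $\Sigma'_{jj}=0$, and $\Sigma-\Sigma'=Z$, which proves \eqref{eq:close}.

\emph{Step 5: the traces.}
We have $\|u\|_2\leq1$ and
\[
 \|e_j-v\|_2\leq\sqrt2+\sqrt{8M/k}\leq4\sqrt{L/k}.
\]
The $p_t$ are orthogonal, with $\sum_t\|p_t\|_2^2\leq k$ and $\|p_t\|_2^2\leq2k^2/L$. The nuclear and operator norms of $Y$ thus obey
\begin{align*}
 \|Y\|_*&\leq4\sqrt{L/k}+\eta\sqrt k\leq C(L/k)\sqrt{\log K},\\
 \|Y\|_{\mathrm{op}}&\leq4\sqrt{L/k}+\eta\sqrt{2k^2/L}\leq C\sqrt{(L/k)\log K}.
\end{align*}
The norms of $Z$ are at most twice as large. Now \eqref{eq:trace} follows from
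\[
 \tr(\Sigma+\Sigma')=\|h\|_2^2+\|Z'\|_*\leq2\|Z\|_{\mathrm{op}}^2+\|Z\|_*.\qedhere
\]
\end{proof}

To prove Lemma~\ref{lem:greedy}, we increase a determinant greedily, as is common in optimal experimental design. We cannot afford a new vector $p_t$ for each new index, because that would raise the rank of $Y$. Each new index is instead added to an existing $p_t$. The next inequality shows that, with a suitable complex phase, this enlarges the determinant without losing what was gained earlier.

\begin{lem}
\label{lem:det}
Let $X,X'$ be linear maps between the same two finite-dimensional complex Hilbert spaces. Suppose that $X$ is onto, and let $P$ be the orthogonal projector onto $\ker X$. Then for some $\theta\in\C$ with $|\theta|=1$,
\[
 \det\big((X+\theta X')(X+\theta X')^*\big)\geq\det(XX^*+X'PX'^*).
\]
\end{lem}

\begin{proof}
Put $V_\theta=X+X'P+\theta X'(\Id-P)$. Since $XP=0$, we have $V_0V_0^*=XX^*+X'PX'^*\succ0$. For $|\theta|=1$,
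\[
 V_\theta=(X+\theta X')(\Id-P+\bar\theta P),
\]
and the last factor is unitary. The function $\theta\mapsto\det(V_\theta V_0^*)$ is a polynomial. By the maximum principle, some $\theta$ on the unit circle satisfies
\begin{align*}
 \det(V_0V_0^*)^2&\leq|\det(V_\theta V_0^*)|^2\\
 &\leq\det(V_\theta V_\theta^*)\det(V_0V_0^*).
\end{align*}
The second step uses the Cauchy--Binet formula and the Cauchy--Schwarz inequality. Dividing by $\det(V_0V_0^*)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Let $\cH$ be $\C^L$ with the norm $\av\cdot$; adjoints are taken accordingly. Let $A_\cJ:\C^\cJ\to\cH$ be the restriction of $A$, and let $D_i$ be multiplication by $c_i$ on $\cH$. Because the design is normalized, $\|D_i\|_{\mathrm{op}}\leq1$ and $\tr(A_\cJ^*A_\cJ)\leq8k$.

Consider vectors $p_1,\dots,p_r$ with disjoint supports, whose nonzero entries have modulus one. Let $\cS$ be the union of their supports, and suppose that $|\cS|\leq k$. Define $X:(\C^\cJ)^r\oplus\cH\to\cH$ by
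\[
 X(q_1,\dots,q_r,w)=\sum_tAp_t\circ Aq_t+w,
\]
and put $G=XX^*\succeq\Id$. The quantity $\fit f$ is the least norm of a preimage of $f$ under $X$. It therefore equals $\av{G^{-1/2}f}$ and is a Hilbert norm. Moreover,
\[
 \tr G=L+\sum_t\sum_{j\in\cJ}\av{Ap_t\circ c_j}^2\leq L+8k^3.
\]
By the inequality between arithmetic and geometric means,
\begin{equation}
 0\leq\log\det G\leq L\log(1+8k^3/L)\leq k\Delta.
 \label{eq:budget}
\end{equation}

Start with all $p_t=0$, and repeat the following step while $|\cS|<k$. Let $P$ be the orthogonal projector onto $\ker X$. Let $E_t$ extract the component $q_t$, and put $B_t=E_tPE_t^*$. Then $0\preceq B_t\preceq\Id$, and
\[
 \sum_t\tr(\Id-B_t)\leq\tr(\Id-P)=L.
\]
At least $r/2$ of the vectors $p_t$ have at most $2k/r$ nonzero entries. Among these, choose one with
\begin{equation}
 \tr(\Id-B_t)\leq2L/r\leq k/2.
 \label{eq:Bt}
\end{equation}
If replacing $p_t$ by $p_t+\theta e_i$, for some $i\notin\cS$ and $|\theta|=1$, raises $\log\det G$ by more than $\Delta$, make that replacement. Otherwise stop.

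By \eqref{eq:budget}, there cannot be $k$ replacements, so the process stops with $|\cS|<k$. By \eqref{eq:params}, every $p_t$ has at most $2k/r+1\leq8k/r\leq2k^2/L$ nonzero entries.

Let $t$ be the index chosen at the final step, and let $i\notin\cS$. Replacing $p_t$ by $p_t+\theta e_i$ changes $X$ into $X+\theta D_iA_\cJ E_t$. The stopping rule and Lemma~\ref{lem:det} give
\begin{equation}
 \log\det\big(\Id+G^{-1/2}D_iA_\cJ B_tA_\cJ^*D_i^*G^{-1/2}\big)\leq\Delta.
 \label{eq:stop}
\end{equation}
By \eqref{eq:Bt}, at most $k$ eigenvalues of $B_t$ are below $1/2$. Also, at most $k$ eigenvalues of $A_\cJ^*A_\cJ$ are above $8$. For each of these two operators take the span of the remaining eigenvectors, and let $\Pi$ project onto the intersection of the two spans. Then $\Pi$ does not depend on $i$, has rank at least $6k$, and satisfies $\Pi\preceq2B_t$ and $\|A_\cJ\Pi\|_{\mathrm{op}}^2\leq8$.

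For $F=G^{-1/2}D_iA_\cJ\Pi$ we thus have $\|F\|_{\mathrm{op}}^2\leq8$, and \eqref{eq:stop} yields $\log\det(\Id+FF^*/2)\leq\Delta$. By concavity, $\log(1+x/2)\geq x/5$ on $[0,8]$. Hence $\tr(FF^*)\leq5\Delta$, which is \eqref{eq:greedy}.
\end{proof}

\subsection{Fewer sketches at large rank}

It is natural to suspect that the last term in \eqref{eq:all} is an artifact, and that $KR$ is correct up to logarithms for all $R\leq K$ at the benchmark sensitivity. The design of Section~\ref{sec:design} shows that this is false.

\begin{thm}
\label{thm:upper}
For all $2\leq K\leq N$, there is a normalized design with $L\leq CK^{11/6}\log N$ such that every real symmetric $Z$ with at most $2K$ nonzero rows obeys
\begin{equation}
 \max_j|Z_{jj}|\leq C\log N\cdot\av{\cA(Z)}.
 \label{eq:diag}
\end{equation}
For every $\Sigma\in\cC_{K,K}$, the estimate of Section~\ref{sec:decoder} therefore satisfies
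\[
 \max_j|\widehat\Sigma_{jj}-\Sigma_{jj}|\leq\frac{C\varepsilon\log N}{\sqrt L},
\]
and the design finds the support on $\cC_{K,K}$ with sensitivity $O(\log N)$.
\end{thm}

The proof rests on an estimate for a single block, which we establish afterwards. In a block, the column $c_i=f_i+g_i$ is a function on $\Omega$.

\begin{lem}
\label{lem:block}
There are absolute constants $d_0$ and $c_0>0$ with the following property. Suppose that $d\geq d_0$ and $n\sqrt b\geq160K$. Fix $j\in[N]$ and $\cS\subseteq[N]\setminus\{j\}$ with $|\cS|\leq2K$. With probability at least $1-\e^{-c_0n}$, the distance in $L_2(\Omega)$ from $c_j^2$ to
\[
 \operatorname{span}\{c_ic_{i'}:i\in\cS,\ i'\in\cS\cup\{j\}\}
\]
is at least $1$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $c_011^{d_0}\geq4$. Take the least $d\geq d_0$ with $n\sqrt b\geq160K$. Since $\binom{2d}d\geq4^d/(2\sqrt d)$, we have $n\sqrt b\geq22^d/(2d^{1/4})$. Minimality then gives
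\begin{equation}
 22^d\leq Cd^{1/4}K,
 \label{eq:d}
\end{equation}
and in particular $n\leq CK$.

Stack $m=\lceil20K\log N/(c_0n)\rceil$ independent blocks. For a fixed pair $(\cS,j)$, the probability that the conclusion of Lemma~\ref{lem:block} fails in at least half of them is at most
\[
 2^m\e^{-c_0nm/2}\leq\e^{-c_0nm/4}\leq N^{-5K}.
\]
There are at most $N^{3K}$ pairs. With probability at least $15/16$, every pair therefore succeeds in at least half of the blocks. Given $Z$ and $j$, let $\cS$ be the set of nonzero rows of $Z$ other than $j$. Within one block, $\cA(Z)$ is $Z_{jj}c_j^2$ plus an element of the span in the lemma. Before rescaling, we thus have $\av{\cA(Z)}^2\geq Z_{jj}^2/2$.

The number of sketches is
\[
 L=144^dm\leq CK(144/11)^d\log N.
\]
We have $144/11<13.1$ and $22^{5/6}>13.14$. By \eqref{eq:d},
\[
 (144/11)^d\leq(13.1/13.14)^d\,(Cd^{1/4}K)^{5/6}\leq CK^{5/6},
\]
which is the required bound on $L$.

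Finally, we normalize. If $|T|=d$, evaluation at a point of $\Omega$ is a functional of norm $\sqrt n$ on $H_T$, since its squared norm on each factor is $11$. The standard bound on spherical caps shows that each of $|f_i(\omega)|$ and $|g_i(\omega)|$ exceeds $x$ with probability at most $2\e^{-x^2/2}$. With probability at least $3/4$, all entries \eqref{eq:block} are then bounded by $\mu$, where $\mu^2=8\log(16NL)\leq C\log N$. Choose an outcome on which both events hold, and divide the design by $\mu$. This proves \eqref{eq:diag}. The remaining claims follow by taking $Z=\widehat\Sigma-\Sigma$, for which $\|\cA(Z)\|_2\leq2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $P$ be the orthogonal projector onto $H_{[2d]}$. It annihilates every function that does not depend on some coordinate. For $T\in\cT$, multiplication identifies $H_T\otimes H_{T^c}$ isometrically with $H_{[2d]}$, a space of dimension $n^2$.

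The sets $T_i$ and $T_{i'}$ both contain $1$, so $f_if_{i'}$ depends on at most $2d-1$ coordinates. The product $g_ig_{i'}$ does not depend on the first coordinate. The product $f_ig_{i'}$ depends only on $T_i\cup T_{i'}^c$, which is all of $[2d]$ only if $T_i=T_{i'}$. Hence
\begin{equation}
 P(c_ic_{i'})=
 \begin{cases}
 f_ig_{i'}+f_{i'}g_i,&T_i=T_{i'},\\
 0,&T_i\neq T_{i'}.
 \end{cases}
 \label{eq:hash}
\end{equation}

Next we bound the loads $s_T=|\{i\in\cS:T_i=T\}|$. For a subfamily $\mathcal B\subseteq\cT$, the sum $s_{\mathcal B}=\sum_{T\in\mathcal B}s_T$ is binomial with mean at most $2K|\mathcal B|/b$. Thus $\E\e^{s_{\mathcal B}}\leq\e^{4K|\mathcal B|/b}$. Apply Markov's inequality and take a union bound over $\mathcal B$. Except with probability $2^b\e^{-n/40}$,
\[
 \sum_T(s_T-4K/b)_+=\max_{\mathcal B}\big(s_{\mathcal B}-4K|\mathcal B|/b\big)\leq\frac n{40},
\]
and then
\begin{equation}
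 \Big(\sum_Ts_T^2\Big)^{1/2}\leq\frac{4K}{\sqrt b}+\frac n{40}\leq\frac n{20}.
 \label{eq:loads}
\end{equation}

Condition on everything except $f_j$ and $g_j$, and assume \eqref{eq:loads}. Let $W\subseteq H_{[2d]}$ be spanned by
\begin{itemize}
\item the functions $f_ig_{i'}$ with $i,i'\in\cS$ and $T_i=T_{i'}$;
\item the spaces $f_iH_{T_j^c}$ and $H_{T_j}g_i$ with $i\in\cS$ and $T_i=T_j$.
\end{itemize}
The space $W$ does not depend on $f_j$ or $g_j$. By \eqref{eq:hash}, it contains the image under $P$ of the span in the lemma. By \eqref{eq:loads},
\[
 \dim W\leq\sum_Ts_T^2+2ns_{T_j}\leq\frac{n^2}{400}+\frac{n^2}{10}\leq\frac{n^2}9.
\]

Let $\varphi(f_j,g_j)$ be the norm of the projection of $f_jg_j$ onto $W$. The covariance of $f_jg_j$ on $H_{[2d]}$ is $\Id/n^2$. Hence $\E\varphi^2\leq1/9$ and $\E\varphi\leq1/3$. The function $\varphi$ is $1$-Lipschitz in each argument. L\'evy's inequality \cite{ledoux01} states that a $1$-Lipschitz function on the unit sphere of $\R^n$ exceeds its mean by $x$ with probability at most $2\e^{-cnx^2}$. Apply it with $x=1/12$, first to $\E_{g_j}\varphi$ as a function of $f_j$, and then to $\varphi$ as a function of $g_j$. This gives $\varphi\leq1/2$ except with probability $4\e^{-cn}$.

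In that event, $P(c_j^2)=2f_jg_j$ is at distance at least $\sqrt3$ from $W$. Since $P$ is a contraction, the distance in the lemma is at least $1$. As $b\leq4^d$ and $n=11^d$, the total failure probability $2^b\e^{-n/40}+4\e^{-cn}$ is at most $\e^{-c_0n}$ for suitable $c_0$ and all large $d$.
\end{proof}

\subsection{Dropping the noise or the uniformity}

We close the analysis by showing that Corollary~\ref{cor:lower} needs both requirements in \eqref{eq:goal}. Without noise, the variances can be made the coefficients of the double poles of a rational function. They can then be found by classical rational interpolation, as in the decoding of Reed--Solomon codes.

\begin{prop}
\label{prop:exact}
Let $a_\ell[i]=1/(\ell+i)$ for $\ell\in[4K-1]$ and $i\in[N]$. The exact sketches determine the diagonal of every $\Sigma\in\cC_{K,K}$, using polynomially many exact arithmetic operations.
\end{prop}

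\begin{proof}
Let $\cS$ be the support, and put $q(x)=\prod_{i\in\cS}(x+i)$. Then $y[\ell]=\rho(\ell)$, where
\[
 \rho(x)=\sum_{i,i'\in\cS}\frac{\Sigma_{ii'}}{(x+i)(x+i')}=\frac{p(x)}{q(x)^2}
\]
and $\deg p\leq2K-2$. Solve the $4K-1$ homogeneous linear equations $U(\ell)=y[\ell]V(\ell)$ for polynomials with $\deg U\leq2K-2$ and $\deg V\leq2K$. There are $4K$ unknowns, so a nonzero solution exists. The polynomial $Uq^2-Vp$ has degree at most $4K-2$ and has $4K-1$ zeros, so it vanishes. It follows that $V\neq0$ and $\rho=U/V$. Finally, $\Sigma_{jj}=\lim_{x\to-j}(x+j)^2\rho(x)$ for each $j$.
\end{proof}

If the guarantee is wanted only for a fixed $\Sigma$, we can use hashing and medians as in \cite{ccf04}. Progression-free sets let us do so with bounded entries and constant sensitivity.

\begin{prop}
\label{prop:each}
There are a random normalized design with $L\leq K\e^{C\sqrt{\log K}}\log N$ and an estimator with the following property. For each fixed $\Sigma\in\cC_{K,K}$, with probability at least $1-1/N$, all variances are estimated to within $6\varepsilon/\sqrt L$ for every $z$ with $\|z\|_2\leq\varepsilon$.
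\end{prop}

\begin{proof}
By Behrend's theorem \cite{behrend46}, for some $s\leq K\e^{C\sqrt{\log K}}$, the interval $\{s+1,\dots,2s\}$ contains a set of $10K$ integers with no nontrivial three-term arithmetic progression. Draw $\nu_1,\dots,\nu_N$ independently and uniformly from this set. Form a block with $a_\ell[i]=\cos(2\pi\nu_i\ell/(9s))$ for $\ell\in[9s]$.

The exact sketches are a combination of cosines with frequencies $\nu_i+\nu_{i'}$ and $|\nu_i-\nu_{i'}|$. These lie in $[0,4s]$, where distinct frequencies are orthogonal. The frequency $2\nu_j$ occurs only when $\nu_i=\nu_{i'}=\nu_j$. Suppose that no index of the support other than $j$ receives $\nu_j$, which happens with probability at least $9/10$. Then
\[
 \frac4{9s}\sum_{\ell=1}^{9s}y[\ell]\cos\frac{4\pi\nu_j\ell}{9s}
\]
differs from $\Sigma_{jj}$ by at most $2\sqrt2$ times the root-mean-square noise in the block.

Stack $\lceil C\log N\rceil$ independent blocks. By Hoeffding's inequality, with probability at least $1-1/N$, every $j$ avoids collisions in at least $4/5$ of them. At most $1/4$ of the blocks have root-mean-square noise above $2\varepsilon/\sqrt L$. The median of the block estimates is therefore within $4\sqrt2\,\varepsilon/\sqrt L$ of $\Sigma_{jj}$.
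\end{proof}

%------------------------------------------------------------------------------
\section{Remaining Gaps}

Suppose that $N\geq K^2$ is polynomial in $K$, that $R=K^\alpha$, and that $\kappa$ is a sufficiently large multiple of $\log N$. Up to logarithmic factors, the least number of normalized sketches that find the support lies between
\[
 K^{1+\min\{\alpha,1/2\}}\quad\text{and}\quad K^{1+\min\{\alpha,5/6\}}.
\]
The exponent $1+\alpha$ of \cite{bahmani15} is thus optimal for $\alpha\leq1/2$, and it is not optimal for $\alpha>5/6$. We have not determined the exact exponent for $\alpha>1/2$, and we do not know whether the design of Theorem~\ref{thm:upper} has an efficient decoder. The lower bound uses bounded entries and worst-case noise. It leaves open the case of independent random noise, and the case in which only the energy $\|a_\ell\|_2^2$ is constrained.

%------------------------------------------------------------------------------
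\begin{thebibliography}{14}

\bibitem{chen15}
Y.~Chen, Y.~Chi, and A.~Goldsmith, ``Exact and stable covariance estimation from quadratic sampling via convex programming,'' \emph{IEEE Trans. Inform. Theory}, vol.~61, no.~7, pp. 4034--4059, 2015.

\bibitem{bahmani15}
S.~Bahmani and J.~Romberg, ``Sketching for simultaneously sparse and low-rank covariance matrices,'' arXiv:1510.01670, 2015.

\bibitem{nested}
S.~Bahmani and J.~Romberg, ``Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements,'' arXiv:1506.08159, 2015.

\bibitem{foucart19}
S.~Foucart, R.~Gribonval, L.~Jacques, and H.~Rauhut, ``Jointly low-rank and bisparse recovery: Questions and partial answers,'' arXiv:1902.04731, 2019.

\bibitem{li13}
X.~Li and V.~Voroninski, ``Sparse signal recovery from quadratic measurements via convex programming,'' \emph{SIAM J. Math. Anal.}, vol.~45, no.~5, pp. 3019--3033, 2013.

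\bibitem{oymak15}
S.~Oymak, A.~Jalali, M.~Fazel, Y.~C. Eldar, and B.~Hassibi, ``Simultaneously structured models with application to sparse and low-rank matrices,'' arXiv:1212.3753, 2012.

\bibitem{ramesh19}
L.~Ramesh, C.~R. Murthy, and H.~Tyagi, ``Sample-measurement tradeoff in support recovery under a subgaussian prior,'' arXiv:1912.11247, 2019.

\bibitem{crt06}
E.~Cand\`es, J.~Romberg, and T.~Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~59, no.~8, pp. 1207--1223, 2006.

\bibitem{cksu05}
H.~Cohn, R.~Kleinberg, B.~Szegedy, and C.~Umans, ``Group-theoretic algorithms for matrix multiplication,'' in \emph{Proc. FOCS}, 2005, arXiv:math/0511460.

\bibitem{strassen87}
V.~Strassen, ``Relative bilinear complexity and matrix multiplication,'' \emph{J. Reine Angew. Math.}, vol. 375/376, pp. 406--443, 1987.

\bibitem{pisier81}
G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

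\bibitem{ledoux01}
M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{ccf04}
M.~Charikar, K.~Chen, and M.~Farach-Colton, ``Finding frequent items in data streams,'' \emph{Theoret. Comput. Sci.}, vol. 312, no.~1, pp. 3--15, 2004.

\bibitem{behrend46}
F.~A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~32, pp. 331--332, 1946.

\end{thebibliography}
\end{document}
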